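\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\e}{\epsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A sharp log-H\"older threshold for the Lavrentiev phenomenon
in constrained fractional variational problems of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational problems with a combined Caputo derivative are usually posed on
$C^1$ trajectories. We ask whether the optimal value changes when one admits
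absolutely continuous trajectories that are $C^1$ near the endpoints and have
an essentially bounded combined derivative. The left and right orders
$\alpha(t)$ and $\beta(t)$ are continuous functions of the current time, both
weights are positive, and the integrands have growth $p>1$. Suppose that, at
each interior point where $\alpha=\beta=s\geq 1/p$, the local log-H\"older
constant of $\alpha-\beta$ is smaller than an explicit number $\Lambda(s,p)$.
We prove that the value then does not change, under normal isoperimetric or
regular holonomic constraints. For quadratic growth,
$\Lambda(s,2)=-2\log|\cos\pi s|$. For equal weights and every $s>1/p$, the
number $\Lambda(s,p)$ cannot be increased: arbitrarily close to the threshold
there are log-H\"older orders, smooth away from one point, for which an
isoperimetric problem with free terminal time has a Lavrentiev gap.
\end{abstract}


\section{Introduction}

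A left fractional derivative records the past of a process, and a right one
records its future. The combined Caputo derivative is a weighted sum of the
two \cite{MT}. When their orders vary with time, the past may dominate during
one period and the future during the next. We study the instants at which the
two orders meet.

Tavares, Almeida and Torres obtained necessary optimality conditions for
functionals depending on such a derivative, first without constraints
\cite{TAT0} and then under isoperimetric and holonomic constraints \cite{TAT};
see also \cite{ATT}. Their orders are only assumed continuous. Their
trajectories are of class $C^1$, although both the cost and the norm are
expressed through the trajectory and its combined derivative alone. One would
like to remove the restriction to $C^1$ without changing the optimal value.
When this is impossible, one speaks of a \emph{Lavrentiev gap}.

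For integrands of variable exponent, the usual hypothesis that excludes a gap
is log-H\"older continuity of the exponent \cite{Zhikov}. The same hypothesis
gives density of smooth functions in spaces of variable smoothness
\cite[Corollary~3.12]{DHR}. In both results the size of the log-H\"older
constant is irrelevant. Gaps for less regular exponents are constructed in
\cite{BDS}, and nonlocal energies of double phase type are treated in
\cite{Balci,DP}. These results do not decide our question, because the left and
right derivatives may cancel each other.

We show that, for the combined derivative, log-H\"older continuity is not
enough, and we find the critical size of the constant. We consider orders
$\alpha(t)$, $\beta(t)$ that depend on the current time, as in the example of
\cite{TAT}. The larger class of trajectories consists of the absolutely
continuous functions that are $C^1$ near the endpoints and have an essentially
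bounded combined derivative. For integrands of growth $p$, the critical
constant at a point where $\alpha=\beta=s>1/p$ is
\begin{equation}
\label{eq:Lambda}
\Lambda(s,p)=2\log
\frac{\sin\frac{\pi}{2}(s+\theta_*)}{\sin\frac{\pi}{2}(s-\theta_*)},
\qquad \theta_*=\min\left\{\frac1p,\,1-s\right\}.
\end{equation}
If the log-H\"older constant of $\alpha-\beta$ is below this value at all
interior points where $\alpha=\beta=s\ge1/p$, then nondegenerate constrained
problems have no gap. The set of such points may be arbitrary, and no modulus
of continuity is imposed on $\alpha$ or $\beta$ separately. For equal weights,
a gap can occur as soon as a larger constant is allowed. To our knowledge,
neither statement was known.

Several of the methods are borrowed. The combined derivative is a nonlocal
operator in nondivergence form, of a type whose regularity theory is developed
in \cite{Bass,CS,Silvestre}. We use doubling of variables \cite{IL}, the
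H\"older argument of \cite{Silvestre}, regularization by envelopes \cite{CS},
and approximation at every scale \cite{CP}. The constant comes from a barrier
function and from the norm of the conjugate function operator \cite{Pich},
which we use as Bojarski used the norm of the Beurling transform \cite{Boj}.
Our example is in the spirit of the singular solutions of Meyers and Serrin
\cite{Meyers,Serrin}. Power solutions on a half-line, for constant
coefficients, appear in \cite{DRSV}.

Section~\ref{sec:FC} contains the definitions and some facts on operators of
constant order. In Section~\ref{sec:App} we prove an approximation theorem
below the threshold. We apply it in Section~\ref{sec:Iso} to the two
isoperimetric problems of \cite{TAT}, and close that section with the example
showing that the threshold is sharp. Holonomic constraints are the subject of
Section~\ref{sec:Hol}.


\section{Fractional calculus of variable order}
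\label{sec:FC}

Throughout, $\alpha,\beta:[a,b]\to(0,1)$ are continuous,
$\gamma_1,\gamma_2\in(0,1]$, and $1<p<\infty$.

\begin{definition}[Combined Caputo derivative]
For an absolutely continuous $x:[a,b]\to\R$, let
$$
\D x(t)=\frac{\gamma_1}{\Gamma(1-\alpha(t))}
\int_a^t(t-\tau)^{-\alpha(t)}x'(\tau)\,d\tau
-\frac{\gamma_2}{\Gamma(1-\beta(t))}
\int_t^b(\tau-t)^{-\beta(t)}x'(\tau)\,d\tau .
$$
\end{definition}

This is the operator of \cite{TAT} with $\alpha(t,\tau)=\alpha(t)$ and
$\beta(t,\tau)=\beta(\tau)$. The integrals converge absolutely for almost every
$t$, and $\|\D x\|_1\le C\|x'\|_1$.

We extend trajectories to $\R$ by their endpoint values. Put
$$
D^s_\pm x(t)=c_s\int_0^\infty\frac{x(t)-x(t\mp h)}{h^{1+s}}\,dh,
\qquad c_s=\frac{s}{\Gamma(1-s)} .
$$
Wherever the Caputo integrals converge absolutely, Fubini's theorem gives
\begin{equation}
\label{eq:M}
\D x(t)=\gamma_1D_+^{\alpha(t)}x(t)+\gamma_2D_-^{\beta(t)}x(t)
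=\int_\R\big(x(t)-x(t+h)\big)j(t,h)\,dh ,
\end{equation}
where $j(t,h)$ equals $\gamma_1c_{\alpha(t)}|h|^{-1-\alpha(t)}$ for $h<0$ and
$\gamma_2c_{\beta(t)}h^{-1-\beta(t)}$ for $h>0$. We also use \eqref{eq:M} for
other functions on $\R$. If $\chi$ is bounded and Lipschitz, then $\D\chi$ is
continuous, and it is nonnegative at any global maximum of $\chi$. Moreover,
\begin{equation}
\label{eq:prod}
\D(\chi x)(t)=\chi(t)\D x(t)
+\int_\R x(t+h)\big(\chi(t)-\chi(t+h)\big)j(t,h)\,dh .
\end{equation}

\begin{definition}[Model operators]
For $0<s<1$ and $0\le\omega\le s$, let
$$
S_\omega=\frac{\sin\pi\omega}{\sin\pi s}\,D_+^s
+\frac{\sin\pi(s-\omega)}{\sin\pi s}\,D_-^s ,
$$
and let $j_\omega(h)\ge0$ be its kernel in the sense of \eqref{eq:M}.
\end{definition}

The Fourier symbol of $D^s_\pm$ is $(\pm i\xi)^s$, so that of $S_\omega$ is
$|\xi|^se^{i\pi(\omega-s/2)\sgn\xi}$. Let $H$ be the conjugate function
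operator, with symbol $-i\sgn\xi$. For a periodic Lipschitz function $y$ and
$f=S_{\omega_0}y$, comparison of Fourier coefficients gives
\begin{equation}
\label{eq:rot}
S_\omega y=\cos\pi(\omega-\omega_0)\,f-\sin\pi(\omega-\omega_0)\,Hf .
\end{equation}
In particular, $Hf$ is continuous and \eqref{eq:rot} holds at every point.

\begin{theorem}[See \cite{Pich}]
\label{thm:Pich}
If $2\le q<\infty$ and $f$ is a real periodic function, then
$\|Hf\|_q\le\cot\frac{\pi}{2q}\,\|f\|_q$, the norms being taken over a period.
\end{theorem}

The logarithm of the ratio of the two weights in $S_\omega$ is
$$
F(\omega)=\log\frac{\sin\pi\omega}{\sin\pi(s-\omega)},
\qquad\text{with}\quad
F'(\omega)=\frac{2\pi\sin\pi s}{\cos\pi(2\omega-s)-\cos\pi s}.
$$
Thus $F:(0,s)\to\R$ is an increasing bijection, and $F'$ is an increasing
function of $|\omega-s/2|$. Its smallest increment over an interval of length
$\theta<s$ is therefore
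$$
G_s(\theta)=F\Big(\frac{s+\theta}2\Big)-F\Big(\frac{s-\theta}2\Big)
=2\log\frac{\sin\frac\pi2(s+\theta)}{\sin\frac\pi2(s-\theta)} .
$$
The function $G_s$ increases from $G_s(0)=0$ to $G_s(s):=\infty$, and
\begin{equation}
\label{eq:FG}
|F(\omega)-F(\omega')|\le G_s(\theta)
\quad\Longrightarrow\quad|\omega-\omega'|\le\theta .
\end{equation}
For $s\ge1/p$ we set $\Lambda(s,p)=G_s(\min\{1/p,1-s\})$, in agreement with
\eqref{eq:Lambda}.


\section{Approximation of trajectories}
\label{sec:App}

Consider the class
$$
\A=\left\{x\in AC([a,b]):\ x\text{ is }C^1\text{ near }a\text{ and }b,\quad
\D x\in L^\infty(a,b)\right\}.
$$
Power singularities at an endpoint occur already for constant orders
\cite{DRSV}. We exclude them in order to isolate the effect of the variable
order. Put $\delta=\alpha-\beta$, and define its local log-H\"older constant by
$$
\ell(t_0)=\limsup_{t,t'\to t_0,\ t\ne t'}
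|\delta(t)-\delta(t')|\,\log\frac1{|t-t'|}.
$$
Our hypothesis on the orders is
\begin{equation}
\tag{H}\label{H}
\ell(t_0)<\Lambda(s,p)\quad\text{whenever }t_0\in(a,b)\text{ and }
\alpha(t_0)=\beta(t_0)=s\ge1/p .
\end{equation}

\begin{theorem}
\label{thm:app}
Assume \eqref{H} and let $x\in\A$. Every $t_0\in[a,b]$ has a neighborhood $U$
and an exponent $\sigma$, with $\max\{\alpha(t_0),\beta(t_0)\}<\sigma\le1$,
such that
\begin{equation}
\label{eq:Nik}
\sup_{h\neq0}\,|h|^{-\sigma}\|x(\cdot+h)-x\|_{L^p(U)}<\infty .
\end{equation}
Moreover, there are $x_n\in C^1([a,b])$, equal to $x$ near $a$ and $b$, such
that $x_n\to x$ uniformly and $\D x_n\to\D x$ in $L^p(a,b)$.
\end{theorem}

The proof occupies the rest of this section. Its main part concerns a fixed
point $t_0\in(a,b)$ with $s:=\max\{\alpha(t_0),\beta(t_0)\}\ge1/p$.

Choose $0<\theta<\min\{1/p,1-s\}$ in such a way that $\ell(t_0)<G_s(\theta)$ if
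$\alpha(t_0)=\beta(t_0)$. Then $\theta<\min\{s,1-s\}\le1/2$, so we may fix $q$
and $\mu$ with
$$
\max\{p,2\}<q<1/\theta,\qquad 0<\mu<1-s-\theta .
$$
Define $\vartheta\in(0,1)$ by $1/p=\vartheta+(1-\vartheta)/q$, and fix $\nu>0$
so small that
\begin{equation}
\label{eq:nu}
2\nu<\min\{\mu,s\},\qquad \sigma:=\vartheta+(1-\vartheta)(s-2\nu)>s .
\end{equation}
In the next three lemmas, positive constants $c,C$ depend only on these numbers
and on $\gamma_1,\gamma_2$. We write $\br{h}=\max\{|h|,1/|h|\}$.


\subsection{Freezing the orders}

If $\alpha(t_0)\ne\beta(t_0)$, we shall delete from $j$ the part of the
lower-order kernel that lies in $|h|>h_0$, for a small $h_0>0$. This changes
$\D x$ by a bounded function. We keep the notation $\D$, $j$ for the modified
operator until \eqref{eq:Nik} is proved.

\begin{lemma}
\label{lem:freeze}
Let $K\ge6$ and $0<\e<1$. If $h_0$ and the compact interval $I$ centered at
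$t_0$ are small enough, then for $0<r\le|I|$ there are continuous functions
$n_r:I\to[cr^\nu,\infty)$ and $\omega_r:I\to[0,s]$ such that
\begin{gather}
\label{eq:F1}
\left|\frac{j(t,h)}{n_r(t)}-j_{\omega_r(t)}(h)\right|
\le\e\,\br{h/r}^\nu|h|^{-1-s}\qquad(t\in I,\ h\ne0),\\
\label{eq:F2}
|\omega_r(t)-\omega_r(t')|\le\theta\qquad(t,t'\in I,\ |t-t'|\le2Kr).
\end{gather}
\end{lemma}

\begin{proof}
We require $|I|\le1$, and that each order stay within $\nu$ of its value at
$t_0$. Suppose first that $\alpha(t_0)=\beta(t_0)$. Define $n_r$ and $\omega_r$
by
$$
n_r(t)S_{\omega_r(t)}
=\gamma_1r^{s-\alpha(t)}D_+^s+\gamma_2r^{s-\beta(t)}D_-^s .
$$
Then $n_r\ge cr^\nu$. The quotient $j/(n_rj_{\omega_r})$ equals
$(c_o/c_s)|h/r|^{s-o}$, where $o=\alpha(t)$ for $h<0$ and $o=\beta(t)$ for
$h>0$. Since
$$
\sup_{u>0}\,\br{u}^{-\nu}\left|(c_o/c_s)u^{s-o}-1\right|\to0
\quad\text{as }o\to s,
$$
we obtain \eqref{eq:F1}. Next,
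$F(\omega_r(t))=\log(\gamma_1/\gamma_2)+\delta(t)\log(1/r)$. Take
$\ell(t_0)<\ell'<G_s(\theta)$. For small $I$ and $|t-t'|\le2Kr$,
$$
|F(\omega_r(t))-F(\omega_r(t'))|
\le\ell'\frac{\log(1/r)}{\log(1/(2Kr))}\le G_s(\theta),
$$
and \eqref{eq:FG} gives \eqref{eq:F2}.

If $\alpha(t_0)>\beta(t_0)$, take $\omega_r=s$ and
$n_r(t)=\gamma_1r^{s-\alpha(t)}$. For $h<0$ the argument is unchanged. For
$0<h\le h_0$ we have
$j/n_r\le Ch^{\delta(t)}\br{h/r}^\nu h^{-1-s}$, and $Ch^{\delta(t)}\le\e$ when
$I$ and $h_0$ are small. The remaining case is symmetric.
\end{proof}


\subsection{A maximum principle}

A bound on $\D x$ that holds almost everywhere need not hold at a maximum point
of $x$. The condition $\theta<1-s$ removes this difficulty.

\begin{lemma}
\label{lem:max}
Let $K$ be large enough, and then $\e$ small enough. Let $z$ be locally
absolutely continuous with $z'\in L^1(\R)$, and let $t_1$ be interior to $I$.
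Suppose that $\D z\le M$ almost everywhere near $t_1$, and that
$z(t_1+h)-z(t_1)\le B|h|$ for some $B$ and all $h$. Then the integral
\eqref{eq:M} satisfies $\D z(t_1)\le M$.
\end{lemma}

\begin{proof}
\emph{Step 1: a barrier.} For $\omega_0\in[0,s]$ put
$$
w(t)=\re\left[e^{i\pi(s/2-\omega_0)}(1-it)^{-\mu}\right].
$$
Since $s+\mu<1$, we have $0<w\le C(1+|t|)^{-\mu}$. Also
$|w'|\le C(1+|t|)^{-\mu-1}$. From
$\Gamma(\mu)(1-it)^{-\mu}=\int_0^\infty\xi^{\mu-1}e^{-\xi}e^{i\xi t}d\xi$ and
the symbol of $S_\omega$ we get
$$
S_\omega w(t)=\frac{\Gamma(\mu+s)}{\Gamma(\mu)}
\re\left[e^{i\pi(\omega-\omega_0)}(1-it)^{-\mu-s}\right]
\ge c(1+|t|)^{-\mu-s}\quad\text{if }|\omega-\omega_0|\le\frac\theta2 .
$$
Indeed, the argument of the bracket is at most $\frac\pi2(\theta+\mu+s)<\frac\pi2$
in absolute value.

For $\tau\in I$ and $r\le|I|$, let $w_{\tau,r}(t)=w((t-\tau)/r)$, where
$\omega_0$ is the midpoint of the range of $\omega_r$ on
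$I\cap[\tau-Kr,\tau+Kr]$. This midpoint is continuous in $\tau$. By
\eqref{eq:F1} and \eqref{eq:F2}, for $t\in I$ with $|t-\tau|\le Kr$,
\begin{equation}
\label{eq:near}
\frac{r^s\D w_{\tau,r}(t)}{n_r(t)}
\ge c\Big(1+\frac{|t-\tau|}r\Big)^{-\mu-s}-C\e
\ge\frac c2\Big(1+\frac{|t-\tau|}r\Big)^{-\mu-s},
\end{equation}
provided $\e$ is small in terms of $K$. If $d/2\le|t-\tau|\le d\le|I|$, we use
instead $j(t,h)\le Cn_d(t)\br{h/d}^\nu|h|^{-1-s}$. Together with
$|w_{\tau,r}(u)|+|u-\tau||w_{\tau,r}'(u)|\le Cr^\mu|u-\tau|^{-\mu}$, this gives
\begin{equation}
\label{eq:far}
|\D w_{\tau,r}(t)|\le Cn_d(t)\,d^{-s}(r/d)^\mu .
\end{equation}

Put $r_i=2^{-i}|I|$ and $W_{\tau,N}=\sum_{i=0}^Nr_i^{-2\nu}w_{\tau,r_i}$. We
claim that, for $t,\tau\in I$,
\begin{equation}
\label{eq:W}
W_{\tau,N}(t)\le C|t-\tau|^{-2\nu},\qquad
\D W_{\tau,N}(t)\ge c\max\{|t-\tau|,r_N\}^{-s-\nu}.
\end{equation}
The first bound follows from $0<2\nu<\mu$. For the second, let $d$ be the
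smallest of $r_0,\dots,r_N$ that is at least $|t-\tau|$. By \eqref{eq:near},
the term with $r_i=d$ contributes at least $cn_d(t)d^{-s-2\nu}$, and all terms
with $Kr_i\ge|t-\tau|$ are nonnegative. If other terms exist, then
$d/2<|t-\tau|$. By \eqref{eq:far}, their total size is at most
$CK^{2\nu-\mu}n_d(t)d^{-s-2\nu}$. Taking $K$ large and using $n_d\ge cd^\nu$,
we obtain \eqref{eq:W}.

\emph{Step 2: regularization.} Let $J$ be a small compact neighborhood of $t_1$
in the interior of $I$, with $\D z\le M$ almost everywhere near $J$. Given
$\eta>0$, write $z=y+e$, where $y'$ is continuous with compact support and
$\|e\|_\infty+\|e'\|_1\le\eta$. We have
$\int_{|h|>d}j(t,h)dh\le C\max\{d^{-s-\nu},1\}$. Hence, almost everywhere near
$J$,
\begin{equation}
\label{eq:Dy}
\D y(t)\le M+C_J\eta+CY(t),\qquad
Y(t)=\int_I|t-\tau|^{-s-\nu}|e'(\tau)|\,d\tau ,
\end{equation}
with $C_J$ independent of $\eta$. The average of $|\cdot-\tau|^{-s-\nu}$ over
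any interval centered at $t$ is at most $C|t-\tau|^{-s-\nu}$, and $\D y$ is
continuous. So \eqref{eq:Dy} holds at every $t\in J$, with a larger $C$.

Let $Y_N$ be defined as $Y$, with $\max\{|t-\tau|,r_N\}$ in place of
$|t-\tau|$. These functions are continuous and increase to $Y$. By compactness,
$\D y<M+(C_J+1)\eta+CY_N$ on $J$ for some $N$. Put
$W=C'\int_IW_{\tau,N}|e'(\tau)|d\tau$ with a large fixed $C'$. This function is
bounded, Lipschitz and nonnegative on $\R$, and \eqref{eq:W} gives
$$
\|W\|_{L^1(I)}\le C\eta,\qquad \D(y-W)\le M+(C_J+1)\eta\quad\text{on }J .
$$

\emph{Step 3: comparison.} For $n\ge\max\{B,1\}$, the function
$$
\varphi_n(t)=\sup_\tau\big(z(\tau)-n|t-\tau|\big)+\tfrac1n\min\{|t-t_1|,1\}
$$
is bounded and Lipschitz, and $\varphi_n(t_1)=z(t_1)$. Fix $n$ and let
$\eta\to0$. We have $y-W-\varphi_n\le\eta-\frac1n\min\{|t-t_1|,1\}$. Also
$\liminf_{\eta\to0}\sup(y-W-\varphi_n)\ge0$, since $W\to0$ in $L^1(I)$. So
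$y-W-\varphi_n$ attains its global maximum at points $t_\eta\to t_1$. There,
$\D\varphi_n(t_\eta)\le\D(y-W)(t_\eta)$, and therefore
$\D\varphi_n(t_1)\le M$. Finally, $\varphi_n$ decreases to $z$, and monotone
convergence gives $\D z(t_1)\le M$.
\end{proof}


\subsection{An estimate at one scale}

Fix $K$ as in Lemma~\ref{lem:max}. Let $\osc(x;t,r)$ denote the oscillation of
$x$ on $[t-r,t+r]$. In the next lemma we use the condition $\theta<1/q$.

\begin{lemma}
\label{lem:scale}
Let $k\ge2$, and let $\e$ be small enough in terms of $k$. Suppose that $x$ is
locally absolutely continuous, $x'\in L^1(\R)$, and $|\D x|\le M$ almost
everywhere on $I$, with $M>0$. If $[\bar t-6R,\bar t+6R]\subset I$, then
\begin{equation}
\label{eq:scale}
\left(\frac1R\int_{|t-\bar t|\le R/2}\osc(x;t,R/k)^q\,dt\right)^{1/q}
\le Ck^{-s}E,
\end{equation}
where $C$ does not depend on $k$, and
$$
E=MR^{s-\nu}+\sum_{i\ge1}2^{-i(s-\nu)}\osc(x;\bar t,2^iR).
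$$
\end{lemma}

\begin{proof}
For $|u|\le6$, put $t=\bar t+Ru$, $\omega(u)=\omega_R(t)$ and
$\tilde j(u,h)=R^{1+s}j(t,Rh)/n_R(t)$. Let $\tilde\D$ be the operator with
kernel $\tilde j$. By Lemma~\ref{lem:freeze}, there is $\omega_0\in[0,s]$ with
\begin{equation}
\label{eq:unit}
|\tilde j(u,h)-j_{\omega(u)}(h)|\le\e\br{h}^\nu|h|^{-1-s},
\qquad|\omega(u)-\omega_0|\le\theta/2 .
\end{equation}
Fix a smooth $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and
let
$$
z(u)=\frac{\chi(u)\big(x(\bar t+Ru)-x(\bar t)\big)}{C_0E}.
$$
By \eqref{eq:prod}, for a suitable constant $C_0$ we have $|z|\le1$, and
$|\tilde\D z|\le1$ almost everywhere on $[-6,6]$. Since $n_R$ is continuous,
Lemma~\ref{lem:max} shows that $\tilde\D z(u)\le1$ at each $u\in(-6,6)$ where
$(z(u+h)-z(u))/|h|$ is bounded above. The same holds for $-z$.

\emph{Step 1: equicontinuity.} We claim that there are constants $N\ge2$ and
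$\kappa_0\in(0,s-\nu)$ such that, for $0<\rho<1$ and $\e\le c\rho^\nu$,
\begin{equation}
\label{eq:Hol}
|z(u)-z(u')|\le N(|u-u'|+\rho)^{\kappa_0}\qquad(u,u'\in\R).
\end{equation}
Otherwise $z(u)-z(u')-N(|u-u'|+\rho)^{\kappa_0}$ has a positive maximum at some
pair $(u,u')$. Put $d=|u-u'|+\rho$. Then $Nd^{\kappa_0}<2$, so $d<1$ and
$u,u'\in[-3,3]$. By maximality, both $z(u+h)-z(u)$ and $z(u')-z(u'+h)$ are at
most
$$
m(h)=N\big((d+|h|)^{\kappa_0}-d^{\kappa_0}\big).
$$
Hence $\tilde\D z(u)-\tilde\D z(u')\le2$.

Let $Q=[u-3d,u-2d]$ if $\omega_0\ge s/2$, and $Q=[u+2d,u+3d]$ otherwise. By
\eqref{eq:unit} and $\theta<s$, both $\tilde j(u,v-u)$ and $\tilde j(u',v-u')$
are at least $cd^{-1-s}$ for $v\in Q$. Also
$\tilde j\le C\br{h/d}^\nu|h|^{-1-s}$, because $d\ge\rho$. Separating positive
and negative parts, we find
\begin{align*}
2&\ge cd^{-1-s}\int_Q\big[(z(u)-z(v))_++(z(v)-z(u'))_+\big]dv
-C\int_\R m(h)\br{h/d}^\nu|h|^{-1-s}dh\\
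&\ge Nd^{\kappa_0-s}\left(c-C\int_\R\big((1+|h|)^{\kappa_0}-1\big)
\br{h}^\nu|h|^{-1-s}dh\right).
\end{align*}
For small $\kappa_0$ the last parenthesis is at least $c/2$. This is a
contradiction if $N>4/c$.

\emph{Step 2: envelopes.} Let $\eta=k^{-s}$. Choose $\rho$ with
$N(2\rho)^{\kappa_0}\le\eta$, put $B=2/\rho$, and define
$$
z^+(u)=\max_v\big(z(v)-B|u-v|\big),\qquad z^-(u)=\min_v\big(z(v)+B|u-v|\big).
$$
Optimal points $v$ satisfy $|u-v|\le\rho$. Thus $z^\pm$ are $B$-Lipschitz,
bounded by $1$ and supported in $[-3,3]$, and \eqref{eq:Hol} gives
$z-\eta\le z^-\le z\le z^+\le z+\eta$.

Let $|u|\le4$ and let $v$ be optimal for $z^+(u)$. Then
$z(v+h)-z(v)\le z^+(u+h)-z^+(u)\le B|h|$. Consequently,
$$
S_{\omega(v)}z^+(u)\le\tilde\D z(v)+CB\e\le2
$$
when $\e$ is small. A symmetric inequality holds for $z^-$. Now extend $z^\pm$
from $[-4,4]$ with period $8$. This changes $S_\omega z^\pm$ on $[-4,4]$ by at
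most a constant. Hence for each $u$ there are $\omega^\pm\in[0,s]$ such that
\begin{equation}
\label{eq:env}
|\omega^\pm-\omega_0|\le\theta/2,\qquad
S_{\omega^+}z^+(u)\le C,\qquad S_{\omega^-}z^-(u)\ge-C .
\end{equation}

\emph{Step 3: a double obstacle problem.} Put $\underline z=z^+-\eta$ and
$\overline z=z^-+\eta$, so that $\underline z\le\overline z$. There is a
periodic $B$-Lipschitz function $y$ between them such that $f=S_{\omega_0}y$
satisfies
\begin{equation}
\label{eq:obst}
f\le0\ \text{ where }y>\underline z,\qquad f\ge0\ \text{ where }y<\overline z .
\end{equation}
To construct it, take $\lambda>0$ and let
$$
A_\lambda y(u)=\frac{\int_{|h|>\lambda}y(u+h)j_{\omega_0}(h)\,dh}
{\lambda+\int_{|h|>\lambda}j_{\omega_0}(h)\,dh}.
$$
The map $y\mapsto\max\{\underline z,\min\{\overline z,A_\lambda y\}\}$ is a
contraction, in the uniform norm, of the set of $8$-periodic $B$-Lipschitz
functions. Its fixed point $y_\lambda$ satisfies \eqref{eq:obst} with $f$
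replaced by
$\lambda y_\lambda+\int_{|h|>\lambda}(y_\lambda-y_\lambda(\cdot+h))j_{\omega_0}(h)dh$.
The Arzel\`a--Ascoli theorem and dominated convergence yield $y$ as
$\lambda\to0$. Note that $|y-z|\le\eta$ on $[-4,4]$.

If $f(u)>0$, then $y-\underline z$ attains its minimum $0$ at $u$. By
\eqref{eq:env}, $S_{\omega^+}y(u)\le S_{\omega^+}z^+(u)\le C$. In the same way,
$f(u)<0$ implies $S_{\omega^-}y(u)\ge-C$. In both cases \eqref{eq:rot} gives
$$
|f|\le C+\tan\frac{\pi\theta}2\,|Hf| .
$$
Since $\theta<1/q$, we have $\tan\frac{\pi\theta}2\cot\frac{\pi}{2q}<1$.
Theorem~\ref{thm:Pich} therefore gives $\|f\|_q+\|Hf\|_q\le C$. By
\eqref{eq:rot}, the function $f_+=D_+^sy$ satisfies $\|f_+\|_q\le C$. These
constants do not depend on $\eta$ or $B$.

\emph{Step 4: oscillation.} Comparing Fourier coefficients, we have
$$
y(u+h)-y(u)=\frac1{\Gamma(s)}\int_\R\big((v+h)_+^{s-1}-v_+^{s-1}\big)f_+(u-v)\,dv .
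$$
Take $1/s<q_1<q$ and $|h|\le1/k$. On $|v|\le2/k$ we use H\"older's inequality
with exponent $q_1$. Elsewhere the kernel is at most $Ck^{-1}|v|^{s-2}$ in
absolute value. Thus
$\osc(y;u,1/k)\le Ck^{-s}(\mathcal M|f_+|^{q_1}(u))^{1/q_1}$, where
$\mathcal M$ is the Hardy--Littlewood maximal operator. By the maximal theorem,
$$
\|\osc(z;\cdot,1/k)\|_{L^q(-1/2,1/2)}\le Ck^{-s}+2\eta\le C'k^{-s}.
$$
Since $\chi=1$ on $[-1,1]$, this is \eqref{eq:scale}.
\end{proof}


\subsection{Proof of Theorem~\ref{thm:app}}

At the endpoints, \eqref{eq:Nik} holds with $\sigma=1$. Since $x$ is bounded
and
\begin{equation}
\label{eq:L1}
\|x(\cdot+h)-x\|_{L^1(\R)}\le|h|\,\|x'\|_1 ,
\end{equation}
it holds with $\sigma=1/p$ wherever both orders are less than $1/p$.

Let $t_0$ be any other point, and fix the parameters as above. We choose $k$
below, independently of $\e$ and $I$; then $\e$ and $I$ are chosen as the
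lemmas require. Multiply $x$ by a smooth function equal to $1$ near $t_0$ and
supported in the middle third of $I$, and call the product $x$ again. By
\eqref{eq:prod}, $|\D x|\le M$ almost everywhere on $I$ for some $M>0$.

Put $\Omega(r)=\|\osc(x;\cdot,r)\|_{L^q(I)}$ and $R_0=|I|/30$. For $R\le R_0$,
take the $L^q$ norm of \eqref{eq:scale} over the points $\bar t$ within
distance $R$ of the support of $x$. This gives
$$
\Omega(R/k)\le Ck^{-s}\Big(MR^{s-\nu}+\sum_{i\ge1}2^{-i(s-\nu)}\Omega(2^iR)\Big).
$$
Since $\Omega$ is bounded, there is $M'\ge M$ such that
$\Omega(r)\le M'r^{s-2\nu}$ for $r\ge R_0/k$. Suppose that this bound holds for
all $r\ge r_*$, where $r_*\le R_0/k$. For $r_*\le R\le R_0$ we then have
$$
\Omega(R/k)\le Ck^{-2\nu}\Big(\sum_{i\ge0}2^{-i\nu}\Big)M'(R/k)^{s-2\nu}.
$$
We choose $k$ so that $Ck^{-2\nu}\sum_{i\ge0}2^{-i\nu}\le1$. The bound then
extends to $r\ge r_*/k$ and, by induction, to all $r>0$. So the original
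trajectory satisfies $\|x(\cdot+h)-x\|_{L^q(U)}=O(|h|^{s-2\nu})$ on a
neighborhood $U$ of $t_0$. Interpolation with \eqref{eq:L1} gives
\eqref{eq:Nik}, with $\sigma$ as in \eqref{eq:nu}.

For the last assertion, take $\zeta\in C_c^\infty(a,b)$ such that $(1-\zeta)x$
is $C^1$. Let $x_n$ be the sum of $(1-\zeta)x$ and a mollification of $\zeta x$
at scale $1/n$, for large $n$. Then $x_n\to x$ uniformly, and \eqref{eq:Nik}
holds for $x_n$, uniformly in $n$, on smaller neighborhoods. Cover $[a,b]$ by
finitely many of these, so small that on each both orders are bounded by a
number less than the corresponding $\sigma$. By Minkowski's inequality,
\begin{equation}
\label{eq:conv}
\|\D(x_n-x)\|_{L^p(U\cap[a,b])}
\le\int_\R\|(x_n-x)(\cdot+h)-(x_n-x)\|_{L^p(U)}
\sup_{t\in U\cap[a,b]}j(t,h)\,dh .
\end{equation}
The right-hand side tends to zero by dominated convergence. \qed


\section{Fractional isoperimetric problems}
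\label{sec:Iso}

Write $[x](t)=(t,x(t),\D x(t))$ and consider the functional
$$
\J(x,T)=\int_a^TL[x](t)\,dt+\phi(T,x(T)).
$$
The initial value $x(a)=x_a$ is given, while $T\in[a,b]$ and $x(T)$ are free.


\subsection{Problems I and II}

In Problems I and II of \cite{TAT}, one minimizes $\J$ under the respective
constraints
$$
\int_a^Tg[x](t)\,dt=\psi(T)\qquad\text{and}\qquad\int_a^bg[x](t)\,dt=g_0 ,
$$
where $\psi$ and $g_0\in\R$ are given. We assume that $L$, $g$ and $\phi$ are of
class $C^1$. We also assume that $L$ and $g$ have \emph{growth $p$}, that is,
$|L(t,u,v)|+|g(t,u,v)|\le C_R(1+|v|^p)$ for $|u|\le R$.

An admissible pair $(x,T)$ is \emph{normal} if there is $h\in C^1([a,b])$, with
$h(a)=0$, such that the constraint integral along $x+\e h$ has nonzero
derivative at $\e=0$. This is the property used in \cite{TAT} to obtain a
Lagrange multiplier.

\begin{theorem}
\label{thm:iso}
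Assume \eqref{H}. Let $(x,T)$, with $x\in\A$, be a normal admissible pair for
Problem I or Problem II. Then there are admissible pairs $(y_n,T)$, with
$y_n\in C^1([a,b])$, such that $\J(y_n,T)\to\J(x,T)$. In particular, if all
admissible pairs are normal, the infima over $\A$ and over $C^1([a,b])$ are
equal.
\end{theorem}

\begin{proof}
Take $x_n$ from Theorem~\ref{thm:app} and $h$ from the definition of normality.
By the growth condition, $\J(\cdot,T)$ and the constraint integral are
continuous under uniform convergence of trajectories together with $L^p$
convergence of their combined derivatives. Let $i(\e)$ and $i_n(\e)$ be the
differences between the two sides of the constraint along $x+\e h$ and
$x_n+\e h$. These functions are continuous, $i_n\to i$ pointwise, and $i$
changes sign at $0$. So for large $n$ there are $\e_n\to0$ with $i_n(\e_n)=0$.
Take $y_n=x_n+\e_nh$.
\end{proof}


\subsection{An example}

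The next theorem shows that $\Lambda(s,p)$ cannot be increased in
Theorems~\ref{thm:app} and~\ref{thm:iso}.

\begin{theorem}
\label{thm:ex}
Let $[a,b]=[-1,1]$, $\gamma_1=\gamma_2$, $1/p<s<1$ and $\Lambda'>\Lambda(s,p)$.
There are continuous orders $\alpha,\beta$, smooth and distinct at every
$t\neq0$, with $\alpha(0)=\beta(0)=s$ and $\ell(0)<\Lambda'$, for which the
following statements hold.
\begin{enumerate}
\item[(i)] There are $x_*\in\A$ and $c_*>0$ such that $x_*$ is smooth away from
$0$, $\D x_*$ extends continuously to $0$, and
\begin{equation}
\label{eq:lower}
\|y-x_*\|_p+\|\D y-\D x_*\|_p\ge c_*\qquad\text{for all }y\in C^1([-1,1]).
\end{equation}
\item[(ii)] For each $\e\in(0,1)$ there are polynomials $P_0,P_1$ and a number
$M>0$ such that the following instance of Problem II,
\begin{gather*}
\J(x,T)=-\int_{-1}^T(P_0\,x+P_1\D x)\,dt+M(1-T)\longrightarrow\min,\\
x(-1)=0,\qquad\int_{-1}^1\big(|x|^p+|\D x|^p\big)dt=1,
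\end{gather*}
has only normal admissible pairs and satisfies
$\inf_{\A}\J\le-1<-\e\le\inf_{C^1}\J$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) we may assume $\gamma_1=\gamma_2=1$.

\emph{Step 1: the orders.} Take $\theta<s$ slightly larger than
$\min\{1/p,1-s\}$, with $G_s(\theta)<\Lambda'$. Put
$$
(\varsigma,\kappa)=
\begin{cases}
(-1,\ s-\theta)&\text{if }1/p\le1-s,\\
(1,\ s-1+\theta)&\text{if }1/p>1-s.
\end{cases}
$$
If $\theta$ is close enough to the minimum, then $0<\kappa<s-1/p$ in both
cases. Define $x_0$ on $\R$ by $x_0(t)=t^\kappa$ and
$x_0(-t)=\varsigma t^\kappa$ for $t\ge0$. For $\kappa<o<1$ and $t>0$, the beta
integral and the reflection formula give
$D^o_\pm x_0(t)=\pm A_\pm(o)t^{\kappa-o}$, where
$$
A_+(o)=\frac{\Gamma(1+\kappa)\Gamma(o-\kappa)}\pi
\big(\sin\pi(o-\kappa)-\varsigma\sin\pi o\big),\qquad
A_-(o)=\frac{\Gamma(1+\kappa)\Gamma(o-\kappa)}\pi\sin\pi\kappa .
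$$
The quotient $A_+(s)/A_-(s)$ equals $\sin\pi(s-\kappa/2)/\sin(\pi\kappa/2)$ if
$\varsigma=-1$, and $-\cos\pi(s-\kappa/2)/\cos(\pi\kappa/2)$ if $\varsigma=1$.
In both cases it is $\exp(-\varsigma G_s(\theta)/2)$.

By the implicit function theorem, the equation
$o=s+\lambda\log(A_+(s)/A_-(o))$ defines a smooth function $o(\lambda)$ near
$\lambda=0$, with $o(0)=s$ and $o'(0)=-\varsigma G_s(\theta)/2$. Put
$\lambda(t)=1/\log(1/t)$ and, for a small $t_1>0$, set
$$
\alpha(t)=s,\qquad\beta(t)=o(\lambda(t))\qquad(0<t\le t_1).
$$
Then
\begin{equation}
\label{eq:exact}
t^{s-\beta(t)}=\frac{A_+(s)}{A_-(\beta(t))},\qquad\text{and hence}\qquad
\D x_0(t)=0\quad(0<t\le t_1),
\end{equation}
where $\D x_0$ is computed from \eqref{eq:M} on the whole line. Keep $\alpha=s$
on $[0,1]$, put $\beta(0)=s$, and extend $\beta$ smoothly to $(0,1]$ with
values in $(0,1)\setminus\{s\}$. For $t<0$ put $\alpha(t)=\beta(-t)$ and
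$\beta(t)=s$. Then $\D$ commutes with the reflection $t\mapsto-t$.

The function $\delta$ is odd, and
$|\delta(t)|\sim\frac12G_s(\theta)\lambda(|t|)$ as $t\to0$. So pairs $t,t'$ of
opposite signs contribute at most $G_s(\theta)$ to $\ell(0)$. Pairs of the same
sign contribute at most $G_s(\theta)/2$, because concavity of $\lambda$ near
$0$ gives $|\lambda(|t|)-\lambda(|t'|)|\le\lambda(|t-t'|)$. Thus
$\ell(0)\le G_s(\theta)<\Lambda'$.

Let $x_*$ be the restriction of $x_0$ to $[-1,1]$, extended by constants as
usual. For $0<|t|\le t_1$ we have $\D x_*=\D(x_*-x_0)$. The right-hand side is
continuous near $0$, since $x_*-x_0$ vanishes on $[-1,1]$. Hence $x_*\in\A$.

\emph{Step 2: reductions.} Let $y\in C^1([-1,1])$ and $v=x_*-y$, and write
$\|v\|_*=\|v\|_p+\|\D v\|_p$. From now on, constants do not depend on $y$.
Replacing $y(t)$ by $(y(t)+\varsigma y(-t))/2$ does not increase $\|v\|_*$, so
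we assume $v(-t)=\varsigma v(t)$.

Take a nonzero $\zeta\in C_c^\infty(0,1)$ with $\zeta\ge0$. By Fubini's
theorem, $\int\zeta\,\D v=\int_{-1}^1v'Z$, where
$$
Z(\tau)=\int_{t>\tau}\frac{\zeta(t)(t-\tau)^{-s}}{\Gamma(1-s)}\,dt
-\int_{t<\tau}\frac{\zeta(t)(\tau-t)^{-\beta(t)}}{\Gamma(1-\beta(t))}\,dt .
$$
The function $Z$ is $C^1$, because $\beta$ is smooth on the support of $\zeta$.
If this support is close to $1$, then $|Z(1)|>|Z(-1)|$. Integration by parts
now gives $|v(\pm1)|\le C\|v\|_*$.

Let $\chi$ be smooth, even, equal to $1$ near $0$ and supported in
$[-t_1,t_1]$. By \eqref{eq:prod} and Minkowski's inequality,
$\|\chi v\|_*\le C(\|v\|_*+|v(1)|)\le C'\|v\|_*$. We may therefore replace $v$
by $\chi v$.

\emph{Step 3: division by the singular solution.} For $t>0$ put
$w(t)=(v(t)-v(0))t^{-\kappa}$, so that $v(t)-v(0)=x_0(t)w(|t|)$ for $t\neq0$.
Since $y$ is $C^1$, we have $w(t)\to1$ and $tw'(t)=O(t^{1-\kappa})$ as $t\to0$.
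By \eqref{eq:exact}, for $0<t\le t_1$,
\begin{equation}
\label{eq:h}
\D v(t)=\int_\R\big(w(t)-w(|\tau|)\big)x_0(\tau)j(t,\tau-t)\,d\tau
=t^{\kappa-s}\int_0^\infty\big(w(t)-w(tu)\big)u^\kappa m_{\lambda(t)}(u)\,du ,
\end{equation}
where, with $o=o(\lambda)$,
$$
m_\lambda(u)=\varsigma c_s(1+u)^{-1-s}+
\begin{cases}
c_s(1-u)^{-1-s},&0<u<1,\\[1mm]
c_o\dfrac{A_+(s)}{A_-(o)}(u-1)^{-1-o},&u>1.
\end{cases}
$$

We claim that $m_{\lambda(t)}(u)\ge0$ wherever $w(tu)\ne0$. This is clear
unless $\varsigma=-1$ and $u>1$. In that case $v(0)=0$, so $w(tu)\ne0$ forces
$h:=t(u-1)<t_1$. Also $\beta(t)>s$. If $t_1$ was chosen small, then
$o\mapsto c_oh^{-o}$ is increasing near $s$ for all $h<t_1$. Hence
$c_{\beta(t)}h^{-1-\beta(t)}\ge c_sh^{-1-s}\ge c_s(t+tu)^{-1-s}$, which proves
the claim.

Multiply \eqref{eq:h} by the sign of $w(t)$, as in the proof of Kato's
inequality \cite{Kato}. By the claim,
$$
t^{s-\kappa}|\D v(t)|\ge
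\int_0^\infty\big(|w(t)|-|w(tu)|\big)u^\kappa m_{\lambda(t)}(u)\,du .
$$
Put $t=e^{-\xi}$ and $V(\xi)=|w(e^{-\xi})|$. The function $V$ is Lipschitz,
$V'\in L^1(\R)$, $V(-\infty)=0$ and $V(+\infty)=1$. By Fubini's theorem, the
last inequality reads
\begin{equation}
\label{eq:Kato}
t^{s-\kappa}|\D v(t)|\ge\int_\R V'(\xi+h)N_{1/\xi}(h)\,dh,\qquad
N_\lambda(h)=
\begin{cases}
\int_{e^{-h}}^\infty u^\kappa m_\lambda(u)\,du,&h<0,\\[1mm]
-\int_0^{e^{-h}}u^\kappa m_\lambda(u)\,du,&h>0.
\end{cases}
\end{equation}
Since $\kappa<s<1$, there are $s'<1$ and $c>0$ such that, for small
$\lambda\ge0$,
\begin{equation}
\label{eq:N}
|N_\lambda(h)|+|\partial_\lambda N_\lambda(h)|\le C|h|^{-s'}e^{-c|h|}.
\end{equation}

We need the sign of $\Theta_\infty:=\int_\R N_0(h)dh$. The kernel $m_0$ is
positive, because $A_+(s)>A_-(s)$ when $\varsigma=-1$. The identity
$D_+^sx_0(1)+(A_+(s)/A_-(s))D_-^sx_0(1)=0$ can be written as
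$\int_0^\infty(u^\kappa-1)m_0(u)du=(1-\varsigma)c_s/s$. Since
$\kappa u^\kappa\log u>u^\kappa-1$ for $u\ne1$, we obtain
$$
\Theta_\infty=\int_0^\infty u^\kappa\log u\;m_0(u)\,du
>\frac{(1-\varsigma)c_s}{\kappa s}\ge0 .
$$

\emph{Step 4: the lower bound.} Fix a smooth function $P\ge0$ that vanishes for
$\xi\le\log(1/t_1)$ and equals $1+\xi^{-1/2}$ for large $\xi$. Define
$$
\Theta(\xi)=\int_\R P(\xi-h)N_{1/(\xi-h)}(h)\,dh ,
$$
the integrand being zero where $P$ vanishes. By \eqref{eq:N}, $\Theta$ is
$C^1$, both $\Theta$ and $\Theta'$ decay exponentially at $-\infty$, and
$\Theta(+\infty)=\Theta_\infty$. Differentiation under the integral gives
$$
\Theta'(\xi)=-\tfrac12\Theta_\infty\,\xi^{-3/2}+O(\xi^{-2})\qquad(\xi\to+\infty).
$$
The main term comes from $P'$, and the derivative of $N_{1/(\xi-h)}$ belongs to
the remainder. We can thus fix $\xi_1$ such that $\Theta'<0$ on
$[\xi_1,\infty)$ and $\int_{-\infty}^{\xi_1}e^{\kappa\xi}\Theta'(\xi)d\xi\le0$.

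Multiply \eqref{eq:Kato} by $P(\xi)$ and integrate in $\xi$. Since
$\kappa<s-1/p$, H\"older's inequality gives
$$
C\|\D v\|_p\ge\|P\|_\infty\int_0^{t_1}t^{s-\kappa-1}|\D v(t)|\,dt
\ge\int_\R V'\Theta\,d\xi=\Theta_\infty-\int_\R V\Theta'\,d\xi .
$$
We have
$\big|V(\xi)-|v(0)|e^{\kappa\xi}\big|\le|v(e^{-\xi})|e^{\kappa\xi}$. So, by the
choice of $\xi_1$,
$$
\int_\R V\Theta'\,d\xi\le\int_{-\infty}^{\xi_1}V\Theta'\,d\xi
\le\int_{-\infty}^{\xi_1}|v(e^{-\xi})|e^{\kappa\xi}|\Theta'(\xi)|\,d\xi
\le C\|v\|_p .
$$
Therefore $\Theta_\infty\le C\|v\|_*$, and \eqref{eq:lower} is proved.

\emph{Step 5: the isoperimetric problem.} Let $\bar x$ be the positive multiple
of $x_*-x_*(-1)$ that satisfies the constraint in (ii). By \eqref{eq:lower},
$(\bar x,\D\bar x)$ lies outside the closure of the subspace
$\{(y,\D y):y\in C^1\}$ of $L^p\times L^p$. By the Hahn--Banach theorem, some
continuous linear functional vanishes on this subspace and equals $1$ at
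$(\bar x,\D\bar x)$. Polynomials are dense in the dual space. Hence there are
polynomials $P_0,P_1$ such that
$$
\int_{-1}^1(P_0\,\bar x+P_1\D\bar x)\,dt=1,\qquad
\left|\int_{-1}^1(P_0\,y+P_1\D y)\,dt\right|\le\frac\e2
$$
for every admissible $y\in C^1$. Then $\J(\bar x,1)=-1$. For such $y$,
H\"older's inequality on $[T,1]$ gives
$$
\J(y,T)\ge-\frac\e2-\big(\|P_0\|_\infty+\|P_1\|_\infty\big)(1-T)^{1-1/p}+M(1-T).
$$
For large $M$, this is at least $-\e$ for all $T$.

It remains to check normality. At an admissible $x\in\A$, the derivative of the
constraint integral in a direction $h$ with $h(-1)=0$ is continuous in
$\|h'\|_1$, because $x$ and $\D x$ are bounded. It equals $p$ for $h=x$. By
density, it is nonzero for some $h\in C^1$ with $h(-1)=0$.
\end{proof}

\begin{remark}
The left and right derivatives of $x_*$ are both of size $|t|^{\kappa-s}$, so
neither belongs to $L^p$. Only their sum is bounded. Estimate \eqref{eq:Nik}
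shows that such a cancellation is impossible below the threshold.
\end{remark}

\begin{remark}
For $p=2$ and $s>1/2$ we have $\Lambda(s,2)=-2\log|\cos\pi s|$; for instance,
$\Lambda(3/4,2)=\log2$. If $\ell=0$ wherever the orders meet, then \eqref{H}
holds for every $p$. This covers H\"older continuous orders, as well as
arbitrary continuous orders with $\alpha\equiv\beta$. On the other hand,
$\Lambda(s,p)\to0$ as $p\to\infty$, so no positive bound on $\ell$ excludes a
gap for all $p$.
\end{remark}


\section{Holonomic constraints}
\label{sec:Hol}

Let now $x=(x_1,x_2)$ and $\D x=(\D x_1,\D x_2)$. Define $\J$ by the same
formula, with $L$ and $\phi$ continuous and $L$ of growth $p$. The initial
values are given, and the constraint is
$$
g(t,x_1(t),x_2(t))=0,\qquad t\in[a,b],
$$
with $g$ of class $C^1$. We call a trajectory \emph{regular} if $\partial_3g$
does not vanish along it, which is the assumption made in \cite{TAT}.

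\begin{theorem}
Assume \eqref{H}, and let $x\in\A\times\A$ be admissible and regular. Then
there are admissible $C^1$ trajectories $x^n$ such that $\J(x^n,T)\to\J(x,T)$
for every $T\in[a,b]$.
\end{theorem}

\begin{proof}
By the implicit function theorem, there is a $C^1$ function $\Phi$ on a
neighborhood of the graph of $x_1$ such that $g(t,u,\Phi(t,u))=0$ and
$\Phi(t,x_1(t))=x_2(t)$. Let $x_1^n$ be the approximations of $x_1$ constructed
in the proof of Theorem~\ref{thm:app}. For large $n$, put
$x_2^n(t)=\Phi(t,x_1^n(t))$. The pair $x^n=(x_1^n,x_2^n)$ is $C^1$ and
admissible, and it converges uniformly to $x$. Moreover,
$$
|x_2^n(t+h)-x_2^n(t)|\le C\big(|h|+|x_1^n(t+h)-x_1^n(t)|\big).
$$
So $x_2^n$ satisfies \eqref{eq:Nik} uniformly in $n$, and \eqref{eq:conv} gives
$\D x_2^n\to\D x_2$ in $L^p$. The growth condition completes the proof.
\end{proof}


\section{Conclusion}

We compared the $C^1$ formulation of three constrained problems with their
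formulation in the class $\A$. For nondegenerate constraints and integrands of
growth $p$, the two have the same value when the log-H\"older constant of
$\alpha-\beta$ is less than $\Lambda(s,p)$ at each interior point where
$\alpha=\beta=s\ge1/p$. For equal weights and $s>1/p$, Problem II shows that
this number is best possible. We have not decided the case
$\ell=\Lambda(s,p)$, nor sharpness when $sp=1$ or when the weights are unequal.
The approximation theorem does not cover trajectories whose combined derivative
is merely in $L^p$, or orders that depend on both variables.


\end{document}
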